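# Weighted First Order Model Counting with Cycle Axioms: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in many Statistical Relational Learning models amounts to Weighted First Order Model Counting (WFOMC). A logical fragment is *domain-liftable* if its WFOMC takes time polynomial in the domain size. The two-variable fragment with counting quantifiers ($\mathrm C^2$) remains domain-liftable under a Directed Acyclic Graph (DAG) axiom, which forbids every cycle. However, many constraints forbid only some cycles: a stratified program has no cycle through a negation, and a consistent temporal network has no cycle of negative length. In this paper we classify all axioms that accept or reject each closed walk by a Boolean combination of homogeneous integer linear inequalities on the number of times it uses each relation. Such an axiom is domain-liftable when it is a *Rabin condition*, i.e., when only the set of relations used matters and the forbidden sets are closed under union. For every other such axiom, a single $\mathrm C^2$ sentence already has a $\#\mathrm P_1$-hard unweighted model count. In particular, stratification and parity axioms are domain-liftable, while the axiom "there is no negative cycle" is hard.

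## 1 Introduction

Statistical Relational Learning describes probability distributions over relational structures by means of First-Order Logic (FOL). Computing probabilities in such models often reduces to *Weighted First Order Model Counting*. Given a sentence $\Phi$, a weight function $\mathrm w$ and a domain size $n$, the task is to compute
$$\mathrm{WFOMC}(\Phi,n)=\sum_{\omega\models\Phi}\mathrm w(\omega).$$
A fragment for which this takes time polynomial in $n$ is called *domain-liftable*. The two-variable fragment $\mathrm{FO}^2$ is domain-liftable [Van den Broeck et al., 2014], and so is $\mathrm C^2$ [Kuželka, 2021]. Three variables suffice for $\#\mathrm P_1$-hardness [Beame et al., 2015].

Attention has therefore turned to axioms that can be added to $\mathrm C^2$. Malhotra and Serafini [2023] showed that one relation may be required to be a DAG. Connectivity and forest axioms [Malhotra et al., 2025] and strong connectivity [Kuang et al., 2024] followed. On the other side, Kuang et al. [2025] showed that two acyclic relations lead to $\#\mathrm P_1$-hardness (see also Tóth et al. [2026]).

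However, relational data often tolerate cycles of the right kind. A stratified logic program may be recursive, but not through negation [Apt et al., 1988]. A network of constraints such as "$y$ occurs at most one day after $x$" and "$y$ occurs at least one day before $x$" is consistent exactly when it has no negative cycle [Dechter et al., 1991]. This suggests the following question:

> *If we forbid only some cycles, which ones can we forbid and remain domain-liftable?*

We answer it for all conditions given by homogeneous integer linear inequalities on the number of times a closed walk uses each relation. Unless $\#\mathrm P_1\subseteq\mathrm{FP}$, the domain-liftable ones are exactly the Rabin conditions of automata theory (Theorem 3). The results on one and on two acyclic relations are two cases of this classification.

The classification also shows that no condition which compares these numbers non-trivially is domain-liftable. This includes the absence of negative cycles, even with arc lengths $\pm1$, although that property has a certificate much like a topological order. To our knowledge, such axioms have not been studied in WFOMC before. We prove their hardness with inclusion-exclusion, the same tool that makes the DAG axiom tractable.

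## 2 Background

In this section we fix notation and recall the results on WFOMC that we use. We then give two inclusion-exclusion identities for directed graphs, and the counting problem from which our reductions start.

### 2.1 Basic Notation

We write $[n]=\{1,\dots,n\}$ and $0^0=1$. Vectors are bold. For a non-negative vector $\mathbf z$, we write $|\mathbf z|$ for the sum of its entries, and its *support* is $\{c: z_c>0\}$. Graphs are finite and directed, and may have loops and parallel arcs. A walk may repeat vertices and arcs. A *closed walk* has at least one arc and ends where it starts.

### 2.2 First Order Logic

We use function-free languages with unary and binary predicates, interpreted over $[n]$. The fragment $\mathrm C^2$ has two variables and the quantifiers $\forall,\exists,\exists^{=k},\exists^{\le k},\exists^{\ge k}$. A *cardinality constraint* restricts the number $|P|$ of true ground atoms of a predicate $P$. A *universal* sentence has the form $\forall xy.\Phi(x,y)$ with $\Phi(x,y)$ quantifier-free.

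A *1-type* assigns truth values to all atoms in the single variable $x$. A *2-table* assigns truth values to all atoms containing both $x$ and $y$. We let $u$ be the number of 1-types. An interpretation has *1-type cardinality vector* $\mathbf k\in\mathbb N^u$ if $k_i$ of its elements realize the $i$-th 1-type. A 2-table is *consistent* with the 1-types $i,j$ if together they satisfy $\Phi(x,x)\land\Phi(x,y)\land\Phi(y,x)\land\Phi(y,y)$.

### 2.3 WFOMC

Weights are symmetric and rational. Each predicate has one weight for its true ground atoms and one for its false ground atoms, and $\mathrm w(\omega)$ is the product over all ground atoms. The weight of a 2-table is defined in the same way. We write $\mathrm{FOMC}$ when all weights are 1, and $\mathrm{WFOMC}(\Phi,\mathbf k)$ for the sum over models with 1-type cardinality vector $\mathbf k$.

**Theorem 1.**

1. [Beame et al., 2015] For a fixed universal sentence $\Phi$, $\mathrm{WFOMC}(\Phi,\mathbf k)$ is computable in time polynomial in $|\mathbf k|$ and the size of the weights.
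2. [Van den Broeck et al., 2014; Kuželka, 2021] WFOMC of a fixed $\mathrm C^2$ sentence with cardinality constraints reduces in polynomial time to WFOMC of a fixed universal sentence, at weights chosen by the reduction. The reduction is modular: it remains valid when the same axiom on the original predicates is conjoined to both sentences.

The class $\#\mathrm P_1$ consists of the functions in $\#\mathrm P$ with unary input [Valiant, 1979]. Hardness is with respect to polynomial-time Turing reductions.

### 2.4 Principle of Inclusion-Exclusion

Both identities below are alternating sums over subsets of arcs. The first follows from the Euler characteristic. There is a linear functional $\chi$ on the span of the indicator functions of closed polyhedra in $\mathbb R^r$ that equals $1$ on every non-empty closed polyhedron. It equals $(-1)^r$ on the interior of every $r$-dimensional polytope [Barvinok, 2002, Sections I.7 and VI.3]. For the related topology of acyclic subgraphs, see Björner and Welker [1999].

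**Proposition 1.** *Let $(V,E)$ be strongly connected, with a real cost on each arc. Then*
$$\sum_{\substack{F\subseteq E\\ F\text{ has no cycle of positive cost}}}(-1)^{|F|}=\begin{cases}(-1)^{|V|-1}&\text{if every cycle in }E\text{ has positive cost},\\0&\text{otherwise.}\end{cases}$$

*Proof.* Fix $s\in V$ and consider the space of functions $\varphi:V\to\mathbb R$ with $\varphi(s)=0$. For an arc $e$ from $x$ to $y$, let $H_e=\{\varphi:\varphi(y)-\varphi(x)\ge\mathrm{cost}(e)\}$. By the usual criterion for difference constraints, $\bigcap_{e\in F}H_e$ is non-empty iff $F$ has no cycle of positive cost.

Let $O$ be the complement of $\bigcup_eH_e$. Expanding $\mathbb 1_O=\prod_e(1-\mathbb 1_{H_e})$ shows that our sum is $\chi(\mathbb 1_O)$. If some cycle has cost at most 0, summing the strict inequalities along it shows that $O=\emptyset$. Otherwise, shortest-path distances from $s$ under slightly reduced costs give a point of $O$. Strong connectivity makes $O$ bounded, so it is the interior of a polytope of dimension $|V|-1$. ∎

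The second identity is known from network reliability. We include a short proof. Call a set of arcs *spanning* if every vertex is reachable through it from a fixed vertex $s$.

**Proposition 2** (Satyanarayana and Hagstrom [1981]). *For every graph $(V,E)$ and $s\in V$,*
$$\sum_{F\subseteq E\text{ spanning}}(-1)^{|F|}=\begin{cases}(-1)^{|V|-1}&\text{if }E\text{ is spanning and acyclic},\\0&\text{otherwise.}\end{cases}$$

*Proof.* Suppose some $y\ne s$ is a sink. Then $F$ is spanning iff it spans $V\setminus\{y\}$ and contains an arc into $y$. The arcs into $y$ contribute a factor $-1$ if there are any, and $0$ otherwise. The claim follows by induction on $|V|$.

Suppose no such sink exists. If $F$ reaches only $Y\neq V$, some arc of $E$ has its tail outside $Y$. Toggling the first such arc, in a fixed order, preserves $Y$. Hence the non-spanning sets cancel, and our sum equals $\sum_{F\subseteq E}(-1)^{|F|}$. If $E=\emptyset$, then $V=\{s\}$ and the sum is 1. If $E\ne\emptyset$, the sum is 0. In this case $E$ is not both spanning and acyclic, as it would then have a sink other than $s$. ∎

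### 2.5 Counting Tilings of a Triangle

For $m\ge1$, the *triangle* $T_m$ has elements $(j,i)$ with $0\le j\le m$ and $0\le i\le m-j$. Its subsets $Base$, $Left$ and $Right$ are given by $j=0$, $i=0$ and $i=m-j$. It has two partial maps, "up" and "down":
$$U(j,i)=(j+1,i),\qquad D(j,i)=(j-1,i+1).$$

A *tile system* specifies a finite set of tiles, the pairs of tiles permitted on $(x,U(x))$ and on $(x,D(x))$, and the tiles permitted on $Base$ and on $Left\cap Right$. Let $\mathrm{til}(m)$ be the number of permitted tilings of $T_m$.

**Proposition 3.** *There is a tile system for which $\mathrm{til}(m)$ is $\#\mathrm P_1$-hard.*

The proof is the standard encoding of a Turing machine and is given in the Appendix. We fix this tile system from now on.

## 3 WFOMC with Cycle Axioms

We first define cycle axioms and show that Rabin conditions are domain-liftable. We then show how any other condition can be used to count tilings of a triangle.

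Fix binary predicates $R_1,\dots,R_d$. An interpretation defines a graph with an arc of *colour* $c$ from $x$ to $y$ whenever $R_c(x,y)$ holds. The *count vector* $\mathbf z\in\mathbb N^d$ of a walk records how many of its steps have each colour. The support of a walk is that of its count vector.

**Definition 1.** A *cycle condition* $A$ is a Boolean combination of inequalities $\mathbf a\cdot\mathbf z\ge0$ with $\mathbf a\in\mathbb Z^d$. A non-zero, non-negative rational vector is *allowed* if it satisfies $A$, and *forbidden* otherwise. An interpretation is a model of $\Phi\land Cycles(A)$ iff:

- it is a model of $\Phi$, and
- every closed walk in it has an allowed count vector.

**Definition 2.** A cycle condition is a *Rabin condition* if:

- **(R1)** any two vectors with the same support are both allowed or both forbidden, and
- **(R2)** the family $\mathcal F$ of supports of forbidden vectors is closed under union.

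The name comes from automata on infinite words, where closure of the rejecting sets under union characterizes Rabin acceptance [Zielonka, 1998].

**Example 1.** In the last four rows, $R_1$ has length $+1$ and $R_2$ has length $-1$.

| Condition $A$ | Meaning of $Cycles(A)$ | Rabin? |
|---|---|---|
| false | the graph is a DAG | yes |
| $z_2=0$ | no cycle uses $R_2$ (stratification) | yes |
| the largest colour in the support is even | parity condition | yes |
| $z_1>0\land z_2>0$ | $R_1$ and $R_2$ are each acyclic | no |
| $z_1\ge z_2$ | no negative cycle | no |
| $z_1>z_2$ | every cycle is positive | no |
| $z_1\ne z_2$ | no closed walk has length zero | no |
| $z_1=z_2$ | every cycle has length zero | no |

### 3.1 Rabin Conditions

Let $A$ be a Rabin condition and let $\Phi$ be universal. For $\sigma\subseteq[d]$, a *$\sigma$-arc* is an arc with colour in $\sigma$. A *$\sigma$-component* is a strongly connected component of the graph of $\sigma$-arcs.

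Let $K_\sigma$ be the axiom that no closed walk of $\sigma$-arcs has its support in $\mathcal F$. Then $K_\emptyset$ is always true and $K_{[d]}$ is $Cycles(A)$. Moreover, $K_\sigma$ holds iff it holds within every $\sigma$-component.

Among the models of $\Phi\land K_\sigma$ with 1-type cardinality vector $\mathbf k$, define:

- $a_\sigma(\Phi,\mathbf k)$, the weight of all of them;
- $b_\sigma(\Phi,\mathbf k)$, the weight of those with exactly one $\sigma$-component;
- $e_\sigma(\Phi,\mathbf k)$, the weight of those with no $\sigma$-arc between distinct $\sigma$-components, with an extra factor $-1$ per $\sigma$-component.

We omit $\Phi$ when it is clear, and set $a_\sigma(\mathbf 0)=e_\sigma(\mathbf 0)=1$. Let $r_{ij}$ be the total weight of the 2-tables that are consistent with $i(x),j(y)$ and have no $\sigma$-arc from $y$ to $x$. Let $r'_{ij}$ be the same sum over 2-tables with no $\sigma$-arc in either direction.

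The next proposition is a lifted form of Robinson's [1973] count of graphs with prescribed strong components.

**Proposition 4.** *For $|\mathbf k|=n\ge1$,*
$$0=\sum_{\mathbf k'+\mathbf k''=\mathbf k}\binom{n}{|\mathbf k'|}\,e_\sigma(\mathbf k')\,a_\sigma(\mathbf k'')\prod_{i,j\in[u]}r_{ij}^{\,k'_ik''_j},\tag{1}$$
$$e_\sigma(\mathbf k)=-\sum_{\substack{\mathbf k'+\mathbf k''=\mathbf k\\ \mathbf k'\neq\mathbf 0}}\binom{n-1}{|\mathbf k'|-1}\,b_\sigma(\mathbf k')\,e_\sigma(\mathbf k'')\prod_{i,j\in[u]}(r'_{ij})^{k'_ik''_j}.\tag{2}$$

*Proof.* Call a $\sigma$-component a *source* if no $\sigma$-arc enters it from outside. Every model $\omega$ has a source, so $\sum_J(-1)^{|J|}=0$, where $J$ ranges over sets of sources. Multiply by $\mathrm w(\omega)$, sum over $\omega$, and group the terms by $Y=\bigcup J$.

For fixed $Y$, a pair $(\omega,J)$ consists of a model on $Y$ of the kind counted by $e_\sigma$, a model on $[n]\setminus Y$ of the kind counted by $a_\sigma$, and a 2-table for each crossing pair. These 2-tables are chosen independently, subject only to being consistent and having no $\sigma$-arc into $Y$. This gives (1). Equation (2) follows in the same way by splitting off the $\sigma$-component of the element 1. ∎

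In (1), both $a_\sigma(\mathbf k)$ and $e_\sigma(\mathbf k)$ have coefficient 1. In (2), $b_\sigma(\mathbf k)$ has coefficient $-1$. Hence either of the tables $a_\sigma$ and $b_\sigma$ can be computed from the other, in order of increasing $|\mathbf k|$.

One of the two can always be obtained from smaller colour sets. The recursion resembles the nested component decomposition of Emerson and Lei [1987]. For $\rho\subseteq\sigma$, let $\Phi_\rho$ be the universal sentence obtained by conjoining $\forall xy.\neg R_c(x,y)$ to $\Phi$ for all $c\in\sigma\setminus\rho$.

**Proposition 5.** *Let $\sigma\ne\emptyset$. If $\sigma\notin\mathcal F$, then $a_\sigma=a_\tau$ for some $\tau\subsetneq\sigma$. If $\sigma\in\mathcal F$, then*
$$b_\sigma(\Phi,\mathbf k)=\sum_{\tau\subsetneq\sigma}\ \sum_{\rho\subseteq\tau}(-1)^{|\tau\setminus\rho|}\,b_\tau(\Phi_\rho,\mathbf k).\tag{3}$$

*Proof.* If $\sigma\notin\mathcal F$, let $\tau$ be the union of the members of $\mathcal F$ contained in $\sigma$. By (R2), $\tau$ is empty or belongs to $\mathcal F$, so $\tau\neq\sigma$. The axioms $K_\sigma$ and $K_\tau$ forbid the same closed walks.

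Let $\sigma\in\mathcal F$. Classify the models counted by $b_\sigma$ by the set $\tau$ of colours of $\sigma$ that occur in them. If $\tau=\sigma$, a closed walk through all $\sigma$-arcs violates $K_\sigma$. Hence $\tau\subsetneq\sigma$. When the colours in $\sigma\setminus\tau$ are absent, $\sigma$-components are $\tau$-components and $K_\sigma$ is equivalent to $K_\tau$. By inclusion-exclusion, the inner sum of (3) retains exactly the models in which the set of occurring colours of $\sigma$ is $\tau$. ∎

**Algorithm 1: WFOMC-Rabin**

*Input:* $\Phi,\sigma,n$. *Output:* $a_\sigma(\Phi,\mathbf k)$ and $b_\sigma(\Phi,\mathbf k)$ for all $|\mathbf k|\le n$.

1. If $\sigma=\emptyset$, compute $a_\sigma$ by Theorem 1.
2. Otherwise, if $\sigma\notin\mathcal F$, compute $a_\sigma=a_\tau$ recursively.
3. Otherwise, compute $b_\sigma$ recursively by (3).
4. Compute the remaining table by (1) and (2).

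The number of recursive calls depends only on $d$. Each call evaluates $O(n^{2u})$ terms. Every table entry is a signed sum of the weights of $2^{O(n^2)}$ interpretations, so it has polynomially many bits. Summing $a_{[d]}(\Phi,\mathbf k)$ over $|\mathbf k|=n$ and applying the second part of Theorem 1, we obtain:

**Theorem 2.** *Let $A$ be a Rabin condition and $\Phi$ a $\mathrm C^2$ sentence, possibly with cardinality constraints. Then $\mathrm{WFOMC}(\Phi\land Cycles(A),n)$ is computable in time polynomial in $n$.*

**Example 2.** Take $d=2$, no further constraints and unit weights. Under the stratification axiom $z_2=0$, there are $2,4,144$ strongly connected models on $1,2,3$ elements. Equations (1) and (2) then give $2,32,3200$ models in total.

### 3.2 Frames and Triangles

As in Kuang et al. [2025], our hardness proofs make the domain into a grid and count its tilings. We begin with the properties of a triangle that $\mathrm C^2$ can express.

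**Definition 3.** A *frame* is a finite set $X$ with subsets $Base,Left,Right$ and maps $U,D$ such that:

- $U$ is a bijection from $X\setminus Right$ onto $X\setminus Base$, and $x\in Left$ iff $U(x)\in Left$;
- $D$ is a bijection from $X\setminus Base$ onto $X\setminus Left$, and $x\in Right$ iff $D(x)\in Right$;
- for $x\notin Right$, we have $x\in Base$ iff $D(U(x))\in Base$;
- $Base\cap Left$ has exactly one element $s$, and $s\notin Right$.

Let $S=D\circ U$ and $S'=U\circ D$. We use three observations.

- *Observation 1.* $S$ is a bijection from $X\setminus Right$ onto $X\setminus Left$. If $S$ has no cycle, its maximal paths partition $X$. We call them *rows*. A row meets $Left$ exactly in its first element and $Right$ exactly in its last. The set $Base$ is a single row.
- *Observation 2.* Both $S$ and $S'$ map $X\setminus(Base\cup Right)$ bijectively onto $X\setminus(Base\cup Left)$.
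- *Observation 3.* Let $f,g$ be bijections between the same two finite sets, and let $\mathrm{pos}$ be a real function with $\mathrm{pos}(f(x))\ge\mathrm{pos}(g(x))$ for all $x$. Then equality holds for all $x$, since both sides have the same sum.

**Proposition 6.** *If $S$ has no cycle and $S'=S$ on $X\setminus(Base\cup Right)$, then the frame is a triangle.*

*Proof.* Let $x_0,\dots,x_k$ be a row other than $Base$. Put $y_i=U^{-1}(x_i)$ for $i\le k$, and $y_{k+1}=D(x_k)$. For $i<k$ we have $U(D(x_i))=x_{i+1}$, so $D(x_i)=y_{i+1}$. Hence $y_0,\dots,y_{k+1}$ is a row, which we call the row *below* the given one.

Distinct rows have distinct rows below them. Going below increases the length, so it eventually leads to $Base$. Every row with at least two elements lies below another, namely the one starting at the $U$-image of its first element. Hence the rows form one chain with lengths $m+1,m,\dots,1$, on which $U$ and $D$ act as in $T_m$. ∎

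Let $\Gamma$ be the graph on $X$ with arcs $x\to U(x)$ of *height* $+1$ and arcs $x\to D(x)$ of height $-1$. The height of a walk is the sum of the heights of its arcs. In a triangle, $\Gamma$ is acyclic, because $j+2i$ increases along every arc.

**Proposition 7.** *Suppose that (i) no closed walk in $\Gamma$ has height $0$, and (ii) no walk from $s$ has negative height. Then the frame is a triangle.*

*Proof.* By (i), $S$ has no cycle, so $X$ is partitioned into rows. Let $t$ be the last element of $Base$.

*The two sides.* The map $U$ is injective and $s$ is not in its range. Hence the elements $s_j=U^j(s)$ are distinct, and the sequence stops at some $s_m\in Left\cap Right$. Likewise, the $D$-path from $s_m$ stays in $Right$ and stops at $t$. Write this path as $s_m=t_{m'},\dots,t_0=t$. By (ii), $m'\le m$.

Every element of $Right$ reachable from $s$ is some $t_i$. Indeed, by (ii) it lies on no $D$-cycle, so its $D$-path ends at $t$. Also, $D$ is injective and $s_m$ has no $D$-preimage.

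Let $X_j$ be the row starting at $s_j$. These $m+1$ rows end in distinct reachable elements of $Right$. Hence $m'=m$, and $X_j$ ends at $t_{\pi(j)}$ for a permutation $\pi$. The walk from $s$ through $s_j$ and $t_{\pi(j)}$ to $t$ has height $j-\pi(j)\ge0$. So $\pi$ is the identity.

*The arcs.* The union $Y$ of the $X_j$ is exactly the set reachable from $s$, since the row of a reachable element has a reachable last element. Each $x\in X_j$ has a walk from $s$ of height $j$ and a walk to $t$ of height $-j$. By (ii), an arc of height $\eta$ from $X_j$ to $X_i$ therefore satisfies $i\le j+\eta$. Applying this to both arcs of $x\to U(x)\to S(x)$ gives $U(x)\in X_{j+1}$ for every $x\in X_j\setminus Right$.

*No other rows.* The set $Z=X\setminus Y$ is a union of rows and is disjoint from $Base$. Suppose $y\in Z$ and $D(y)\in Y$. Then $U^{-1}(y)$ lies in the row of $D(y)$, so $y$ is reachable, a contradiction. Thus $D$ permutes $Z$. Hence $Z$ is disjoint from $Left$, so it is empty.

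Finally, let $x\notin Base\cup Right$. By the above, $S'(x)$ lies in the row of $x$, and by (i) it lies strictly after $x$. Observations 2 and 3, applied to positions within rows, give $S'=S$. Proposition 6 completes the proof. ∎

### 3.3 From Frames to Sentences

A *skeleton* is a tiled frame with some auxiliary elements and relations, which we specify in each reduction. All our requirements on skeletons are of three kinds:

- **(a)** conditions on unary predicates, including that exactly one element has a given property;
- **(b)** conditions on the unary predicates at the two ends of an arc of a given relation;
- **(c)** conditions that an element with given unary predicates has no, exactly one, at most one, or at least one incoming (or outgoing) arc of a given relation.

Definition 3 and the tiling rules have this form, once we add a unary predicate for $U(Base)$. All such requirements are expressible in $\mathrm C^2$.

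They remain expressible when every arc of a relation is *replaced* by a path of fixed length at least 2 through new elements. Tag each new element with the relation, its position on the path, and a copy of the unary predicates of the path's tail. Join consecutive elements by a fresh binary predicate, whose arcs we call *links*. Require each new element to have exactly one incoming and one outgoing link, with matching tags. Conditions (b) are then checked on last links, and conditions (c) on first or last links.

We define the predicates $R_c$ from links and tags, so that each path spells a prescribed word of colours and no other coloured arcs exist. A path may also carry a *switch*. This is a bit, shared by its new elements, that chooses between two prescribed colourings. A colouring may leave the path uncoloured or run against the links. A predicate $Neg$ marks the first new element of each path whose switch is on.

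The *total sign* of a skeleton is the sum of $(-1)^{|Neg|}$ over the switch settings that satisfy $Cycles(A)$. If there are no switches, it is 1 or 0 according to whether the axiom holds.

**Definition 4.** Such a construction is *exact* if there are expansions $Z_m$ of the triangles $T_m$ by auxiliary data, and signs $\varepsilon_m=\pm1$, such that:

- every tiled copy of $Z_m$ has total sign $\varepsilon_m$, and every other skeleton has total sign $0$;
- $Z_m$ has no non-trivial automorphism, and its size after the replacement of arcs is a strictly increasing polynomial in $m$.

The second requirement will be evident in each of our constructions.

**Proposition 8.** *If $A$ admits an exact construction, then $\mathrm{FOMC}(\Phi\land Cycles(A),n)$ is $\#\mathrm P_1$-hard for some $\mathrm C^2$ sentence $\Phi$.*

*Proof.* Let $\Phi_0$ describe the construction. We make all its models have even size by matching each element with a private, otherwise isolated twin. Let $n_m$ be the resulting size for $Z_m$, and let $W(n)$ be the sum of $(-1)^{|Neg|}$ over the models of $\Phi_0\land Cycles(A)$ on $[n]$. Each tiled $Z_m$ has $n_m!$ labellings, so
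$$W(n_m)=\varepsilon_m\,n_m!\,\mathrm{til}(m).$$

It remains to remove the signs. Let $Even$ be the $\mathrm C^2$ sentence, over fresh predicates $P/2$, $B/1$ and $C/1$, which says that:

- $P$ is a permutation that maps the symmetric difference of $B$ and $Neg$ onto $B$;
- $C$ is a subset of $Neg$ with at most one element.

The first condition forces $B$ to contain exactly half of $Neg$. Hence an interpretation with $|Neg|$ odd has no expansion satisfying $Even$. If $|Neg|=2h$, the number of expansions is
$$(2h+1)\binom{2h}{h}\sum_j\binom{n-2h}{j}(h+j)!\,(n-h-j)!\,.$$
Using $i!\,(n-i)!=(n+1)!\int_0^1x^i(1-x)^{n-i}dx$, this equals
$$(2h+1)\binom{2h}{h}(n+1)!\int_0^1x^h(1-x)^h\,dx=(n+1)!\,.$$
Therefore
$$W(n)=\frac{2\,\mathrm{FOMC}(\Phi_0\land Even\land Cycles(A),n)}{(n+1)!}-\mathrm{FOMC}(\Phi_0\land Cycles(A),n).$$

We obtain both counts from one sentence $\Phi$. It says that at most one element is *extra*, that an extra element occurs in no other true atom, and that the remaining elements satisfy $\Phi_0$. If there is an extra element, the remaining ones also satisfy $Even$. If there is none, $P,B,C$ are empty. For even $n$, the model count of $\Phi\land Cycles(A)$ at size $n$ is the second count above. At size $n+1$ it is $n+1$ times the first. Proposition 3 completes the proof. ∎

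### 3.4 Conditions That Are Not Closed under Union

**Proposition 9.** *If $A$ satisfies (R1) but not (R2), then it admits an exact construction.*

*Proof.* There are forbidden integer vectors $\mathbf q_0,\mathbf q_1$ whose sum is allowed. By scaling, assume $|\mathbf q_0|=|\mathbf q_1|\ge2$. Fix a word with each of these count vectors.

The auxiliary data are a partition $X=X^0\uplus X^1$ and an injective partial map $N$. We require that:

- $s\in X^0$, the maps $U$ and $D$ change the class, and $N$ preserves it;
- in each class, $N$ is undefined on exactly one element, and this element lies in $Right$;
- $s$ is not in the range of $N$, and $x\in Right$ iff $N(x)\in Left$ wherever $N$ is defined.

For $\beta\in\{0,1\}$, let $G_\beta$ consist of all $N$-arcs, the $U$-arcs leaving $X^\beta$ and the $D$-arcs entering $X^\beta$. Replace each $U$-arc and $D$-arc of $G_\beta$ by a path spelling the word of $\mathbf q_\beta$. Replace each $N$-arc by a single path coloured with both words.

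A cycle in $G_\beta$ gives a closed walk whose count vector is a multiple of $\mathbf q_\beta$, and this is forbidden. Suppose both graphs are acyclic. Then every closed walk uses a $U$-arc or $D$-arc of each, so it has the support of $\mathbf q_0+\mathbf q_1$ and is allowed. Hence $Cycles(A)$ holds iff $G_0$ and $G_1$ are acyclic.

Let $Z_m$ be $T_m$ partitioned by the parity of $j$, where $N$ follows each row and leads from the end of row $j$ to the start of row $j+2$. Group the rows into blocks $\{j,j+1\}$ with $j\equiv\beta\pmod 2$, allowing a single row at either end. Within a block, the arcs of $G_\beta$ go forward in the order $(j,0),(j+1,0),(j,1),(j+1,1),\dots$. All its other arcs lead to the next block. So $G_\beta$ is acyclic.

Conversely, let both graphs be acyclic. Then $N$ is a single path on each class. Let $\mathrm{pos}$ denote the position on this path. For $x\in X^\beta\setminus Right$, the walk $x\to U(x)\to S(x)$ lies in $G_\beta$. Hence $S(x)$ comes after $x$, i.e., $\mathrm{pos}(S(x))\ge\mathrm{pos}(N(x))$.

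Now $S$ maps $X^\beta\setminus Right$ bijectively onto $X^\beta\setminus Left$. The map $N$ is an injection between the same sets, hence also a bijection. By Observation 3, $S=N$ outside $Right$, so $S$ has no cycle.

For $x\in X^\beta\setminus(Base\cup Right)$, the walk $x\to D(x)\to S'(x)$ lies in $G_{1-\beta}$. Hence $\mathrm{pos}(S'(x))\ge\mathrm{pos}(S(x))$, and Observations 2 and 3 give $S'=S$. By Proposition 6, the frame is a triangle.

It remains to check that $N$ visits row $j$ before row $j+2$. This holds for $j=0$, since $s$ is not in the range of $N$. Suppose it holds for $j$ but fails for $j+1$. From the start of row $j+2$, follow $U$ to row $j+3$, then $N$ to the end of row $j+1$, then $D$ to the end of row $j$, and then $N$ back to the start of row $j+2$. This is a cycle in $G_{j\bmod 2}$, a contradiction. Hence the skeleton is a tiled $Z_m$. ∎

### 3.5 Quantitative Conditions

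It remains to treat conditions that violate (R1). We first reduce them to four cases.

**Proposition 10.** *Suppose $A$ violates (R1). Then there are $\mathbf p,\mathbf v\in\mathbb Z^d$ and a set $\Sigma$, equal to one of*
$$\{+\},\qquad\{+,-\},\qquad\{-,0\},\qquad\{0\},$$
*with the following property. For every rational $\delta\in[-2,2]$, the vector $\mathbf p+\delta\mathbf v$ is non-negative, its entries sum to at least 2, and it is allowed iff $\mathrm{sign}(\delta)\in\Sigma$.*

*Proof.* Take integer vectors $\mathbf z,\mathbf z'$ with the same support, one allowed and one forbidden. Put $\mathbf v=\mathbf z'-\mathbf z$. The truth value of $A$ at $\mathbf z+\mu\mathbf v$ is piecewise constant in $\mu$, with finitely many rational breakpoints. So it fails to be locally constant at some rational $\mu\in[0,1]$.

Let $\mathbf p$ be a sufficiently large multiple of $\mathbf z+\mu\mathbf v$ with integer entries. Its support contains every index at which $\mathbf v$ is non-zero, which gives the first two claims. By homogeneity, the truth value of $A$ at $\mathbf p+\delta\mathbf v$ depends only on the sign of $\delta\in[-2,2]$. The allowed signs form a non-empty proper subset of $\{-,0,+\}$. Replacing $\mathbf v$ by $-\mathbf v$ if necessary leaves the four listed sets. ∎

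We now give each arc of a skeleton an integer *cost* $\kappa\in[-2,2]$, and replace it by a path spelling a word with count vector $\mathbf p+\kappa\mathbf v$. A closed walk with $k$ skeleton arcs and total cost $C$ then has count vector $k(\mathbf p+(C/k)\mathbf v)$. Hence **$Cycles(A)$ holds iff the cost of every closed walk has its sign in $\Sigma$.**

Let $\Gamma^+$ be $\Gamma$ with cost $2$ on the $U$-arcs and $-2$ on the $D$-arcs, together with a *return arc* $x\to s$ of cost 1 for every $x\in X$. In particular, $s$ has a loop.

**Proposition 11.** *If the frame is a triangle, then $\Gamma^+$ is strongly connected and all its closed walks have positive cost. Otherwise, $\Gamma^+$ has a closed walk of cost $0$.*

*Proof.* In a triangle, every element is reachable from $s$ and $\Gamma$ is acyclic. So a closed walk splits into pieces that go from $s$ to some $(j,i)$ within $\Gamma$ and then take a return arc. Each piece costs $2j+1>0$.

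If the frame is not a triangle, one hypothesis of Proposition 7 fails. If (i) fails, we are done. If (ii) fails, take a walk from $s$ of height $-h<0$, return to $s$, and traverse the loop $2h-1$ times. The total cost is $0$. ∎

**Proposition 12.** *If $\Sigma$ is $\{+\}$, $\{+,-\}$ or $\{-,0\}$, then $A$ admits an exact construction.*

*Proof.* In the first two cases, use $\Gamma^+$ without switches. By Proposition 11, the axiom holds iff the frame is a triangle.

For $\Sigma=\{-,0\}$, put a switch on every arc of $\Gamma^+$, and colour its path only when the switch is on. The axiom then says that the set $F$ of switched-on arcs has no cycle of positive cost.

If $\Gamma^+$ is not strongly connected, some $x$ is unreachable from $s$. Its return arc lies on no cycle, and toggling this arc shows that the total sign is 0. If $\Gamma^+$ is strongly connected, Propositions 1 and 11 show that the total sign is $(-1)^{|X|-1}$ for a triangle and 0 for any other frame. ∎

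In the last case, the axiom constrains a strong component without constraining the arcs between components. We use it to check a numbering of the rows, and obtain acyclicity from Proposition 2.

**Proposition 13.** *If $\Sigma=\{0\}$, then $A$ admits an exact construction.*

*Proof.* Cut every arc of $\Gamma$ in two by a new *midpoint*, as in Section 3.3, and let $M$ be the set of midpoints. Add a new set $L$ with a distinguished element $0$, an injection $down:L\setminus\{0\}\to L$, and a surjection $\lambda:X\cup M\to L$. The arcs are as follows.

1. Each arc $x\to y$ of $\Gamma$, with height $\eta$ and midpoint $e$, gives an arc $x\to e$ of cost $2\eta$. It also gives an arc of cost 0 with a switch, directed $e\to y$ when on and $y\to e$ when off.
2. Each $z\in X\cup M$ has an arc $z\to\lambda(z)$ of cost 0.
3. Each $\ell\in L\setminus\{0\}$ has an arc $\ell\to down(\ell)$ of cost $-2$. There is an arc $0\to s$ of cost 0.
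4. Each $x\in X$ has a return arc $x\to s$ of cost 1 with a switch, present only when on.

If $down$ has a cycle, the axiom always fails. Otherwise we may identify $L$ with an initial segment of $\mathbb N$, where $down(\ell)=\ell-1$.

Fix the set $F$ of arcs of $\Gamma$ whose switches are on, and sum over the switches of the return arcs. The arcs in items 2–4 re-enter $X$ only at $s$. Hence an element of $X$ is reachable from $s$ iff it is reachable through $F$.

If some $x$ is unreachable, its return arc lies on no closed walk, and toggling it cancels the sum. If $F$ is spanning, any return arc that is on yields a closed walk of odd cost, which is forbidden. So only settings with $F$ spanning and all return arcs off contribute.

Call $\lambda$ *correct* if $\lambda(s)=0$ and $\lambda(e)=\lambda(y)=\lambda(x)+\eta$ for every arc of $\Gamma$, with $x,y,e,\eta$ as in item 1. We claim that, in the contributing settings, the axiom holds iff $\lambda$ is correct.

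Suppose $\lambda$ is correct. Give $z\in X\cup M$ the potential $2\lambda(z)$, and give $\ell\in L$ the potential $2\ell$. The cost of each arc is the increase in potential along it, so all closed walks cost 0.

Conversely, suppose the axiom holds. Every $z\in X\cup M$ is reachable from $s$, and any walk from $s$ to $z$ can be closed through $L$ at cost $-2\lambda(z)$. So every such walk costs $2\lambda(z)$. The empty walk gives $\lambda(s)=0$. Extending a walk by an arc from item 1, in whichever direction that arc points, gives the remaining equations.

Correctness of $\lambda$ does not depend on $F$. By Proposition 2, the total sign is $(-1)^{|X|-1}$ if $\lambda$ is correct and $\Gamma$ is spanning and acyclic, and it is 0 otherwise. In the first case, a walk in $\Gamma$ from $s$ to $x$ has height $\lambda(x)\ge0$. So the frame is a triangle by Proposition 7.

Conversely, on $T_m$ the graph $\Gamma$ is spanning and acyclic. There is exactly one correct surjection, with $L=\{0,\dots,m\}$ and $\lambda(j,i)=j$. This defines $Z_m$. ∎

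By Propositions 9, 10, 12 and 13, every cycle condition that is not a Rabin condition admits an exact construction. Combining Proposition 8 with Theorem 2, we obtain the classification:

**Theorem 3.** *Let $A$ be a cycle condition.*

1. *If $A$ is a Rabin condition, then $\mathrm{WFOMC}(\Phi\land Cycles(A),n)$ is computable in time polynomial in $n$ for every $\mathrm C^2$ sentence $\Phi$, possibly with cardinality constraints.*
2. *Otherwise, there is a fixed $\mathrm C^2$ sentence $\Phi$, without cardinality constraints, for which the unweighted count $\mathrm{FOMC}(\Phi\land Cycles(A),n)$ is $\#\mathrm P_1$-hard.*

**Remark 1.** By Theorem 1, the second part also gives hardness for a universal $\mathrm{FO}^2$ sentence, if the reduction may choose the weights. This is the sense in which Kuang et al. [2025] prove hardness for two acyclic relations.

## Conclusion

We determined how far the DAG axiom can be relaxed by homogeneous linear conditions on cycles. Forbidding a union-closed family of colour sets preserves the domain-liftability of $\mathrm C^2$, and every other condition makes model counting $\#\mathrm P_1$-hard. Hence stratification and parity constraints can be used in lifted inference, while consistency of temporal networks cannot in general, unless $\#\mathrm P_1\subseteq\mathrm{FP}$. Our classification does not cover congruences or inhomogeneous inequalities, such as "every cycle has even length". Extending it to these conditions is a natural next step.

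## Appendix

*Proof of Proposition 3.* Let $f\in\#\mathrm P_1$ be $\#\mathrm P_1$-hard [Valiant, 1979; Beame et al., 2015]. By the standard oblivious simulation, there is a one-tape nondeterministic machine with the following properties:

- started on a marker cell followed by $1^n$, it has $f(n)$ accepting runs;
- each accepting run takes exactly $\ell(n)>n$ steps and halts on the marker cell;
- $\ell$ is strictly increasing, polynomially bounded and computable in polynomial time.

Such a machine marks off a work zone of polynomial length. It then makes a fixed polynomial number of full sweeps, simulating one step per sweep and idling once the simulation has halted.

A *cell symbol* records a tape symbol. If the head is on the cell, it also records the state and, unless the state is accepting, the transition to be taken. Three adjacent cell symbols determine the next symbol of the middle cell, up to the choice of the next transition.

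The tile at $(2r,i)$ holds the symbol of cell $r+i$ at time $r$. A tile in an odd row holds copies of the two symbols below it, at its $U$-preimage and its $D$-image. A tile in a positive even row also holds copies of the two pairs below it, and its own symbol must follow from them. All copying is enforced by constraints along $U$ and $D$.

The base row uses separate tiles, which distinguish left blanks from right blanks. The pairs permitted in row 1 force it to be a factor of a word consisting of left blanks, the marker with the head in its initial state, ones, and right blanks. The apex must hold an even-row tile with the accepting state.

A head can reach the apex only by following a run that starts in the base row. Hence every tiling describes an accepting run on some input $1^n$, with $m=2\ell(n)$ and the marker in the middle of the base. Conversely, at time $r$ of an accepting run, the head is within distance $\ell(n)-r$ of the marker. So the run stays inside $T_{2\ell(n)}$ and gives exactly one tiling. Since $\ell$ is injective, $\mathrm{til}(2\ell(n))=f(n)$. ∎
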